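# NON-DIFFERENTIABLE REGULARIZERS SCREEN HETEROGENEITY IN PROXIMAL DIFFUSION OVER NETWORKS OF ANY SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error bounds for proximal diffusion fix the network and let the step-size $\mu$ vanish. We ask what accuracy survives when the network may be arbitrarily large, and whether the regularizer affects the answer. For arbitrary local costs placed on the nodes in random order, the answer depends on the direction. Along directions in which the regularizer is smooth, the mean-square error can be of order $\sqrt{\mu}$. Across a flat kink, such as a zero entry under $\ell_1$-regularization, it is $O(\mu^2)$ at every agent, even with gradient noise. This holds for all connected doubly-stochastic networks with weights bounded below, with no dependence on size or spectral gap. For a regularization weight $\delta\mu^\nu$, the sharp order is $\mu^{2-6\nu}$ up to the critical value $\nu=1/4$. We also find the sharp exponents on two- and three-dimensional grids, and prove a network-averaged version for curved kinks, such as those of the nuclear norm.

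***Index Terms*—** Proximal diffusion, fixed point, data heterogeneity, sparsity, spectral gap, random walk.

## 1. INTRODUCTION AND RELATED WORK

Let each of $N$ agents hold a smooth risk $J_k$ on $\mathbb R^M$ and a convex regularizer $R_k=\rho R_k^{\rm org}$, where $\rho=\delta\mu^\nu$, $\delta>0$ and $\nu\ge0$. Vlaski and Sayed [1] introduced the strategy

$$\phi_{k,i}=\mathrm{prox}_{\mu R_k}\big\{w_{k,i-1}-\mu\widehat{\nabla J}_k(w_{k,i-1})\big\},\qquad w_{k,i}=\sum_{\ell=1}^N a_{\ell k}\phi_{\ell,i}. \tag{1}$$

With exact gradients, they prove convergence to a unique fixed point $w_{k,\infty}$, at squared distance $O(\mu^{2\nu})+O(\mu^2)$ from the unregularized minimizer $w^o$. With gradient noise and $\nu\ge1/2$, they obtain a mean-square deviation (MSD) of $O(\mu)$. The constants depend on a Jordan decomposition of $A=[a_{\ell k}]$.

An adaptive network keeps $\mu$ fixed, and it may be so large that its mixing time far exceeds the memory $1/\mu$ of the algorithm. *What accuracy holds uniformly in $N$, and does non-differentiability help or hurt?* We measure errors from

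$$w^\star=\arg\min_w\sum_{k=1}^N\big(J_k(w)+R_k(w)\big), \tag{2}$$

which leaves out the deliberate shift $w^\star-w^o=O(\rho)$. For $\ell_1$-regularization, under the assumptions stated below, the worst-case MSD has the following exact orders.

| Networks (any size) | Nonzero entries of $w^\star$ | Zero entries of $w^\star$ |
|---|---|---|
| all with weights bounded below | $\mu^{1/2}$ | $\mu^{2-6\nu}$ for $\nu\le1/4$ |
| 2-D tori | $\mu$ | $\mu^{2-2\nu}$ for $\nu\le1/2$ |
| 3-D tori, exact gradients | $\mu^{3/2}$ | $\mu^{2-2\nu/3}$ for $\nu\le3/4$ |

For larger $\nu$, the last two columns coincide.

The mechanism is a competition between two rates. Over $n$ combination steps, the disagreement among local gradients partly cancels and accumulates like $n^\alpha$ with $\alpha<1$. A kink pushes back by a fixed amount at every step, however small the error is. Long time scales, and with them the remote parts of the network, therefore have almost no effect across the kink. We call this *screening*.

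### 1.1. Earlier Results

The analyses of regularized diffusion [2], subgradient diffusion [3] and penalized distributed sparse regression [4] have constants or step-size conditions that depend on how fast the whole network mixes. Bias-corrected proximal methods [5, 6] use additional variables, and their rates or transient times depend on the spectral gap. For smooth costs with identically distributed data, the gap is replaced by a local averaging quantity in [7]. For a single agent, the attraction of stochastic proximal iterates to a kink is analyzed in [8], from which we adapt the "aiming" inequality (6). We know of no earlier $O(\mu^2)$ bound for (1) with heterogeneous costs that is uniform in the network.

The scalar $\ell_1$ fixed-point equation is a damped, two-sided version of the odometer equation of the divisible sandpile [9]. That model has been linked to optimal stopping of a random walk in random scenery, which gives its stabilization on bounded-degree graphs [10]. The lattice exponent $1-d/4$ appears in its critical growth [11]. (We cite [10, 11] from memory, and no proof relies on them.) The competition of rates described above goes back to Imry and Ma [12].

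We borrow the random-walk viewpoint. The sandpile, however, is scalar and order-preserving. Recursion (1) is vector-valued and noisy, and its coordinates are coupled through the Hessians and the proximal maps. Lemma 4 supplies an argument that needs no order structure.

## 2. PROXIMAL DIFFUSION OVER LARGE NETWORKS

The analysis proceeds as follows:

- Section 4.1 confines the iterates to a small neighborhood of $w^\star$, uniformly in $N$.
- Section 4.2 proves the screening inequality.
- Sections 4.3 and 4.4 apply it to flat and to curved kinks.
- Section 5 gives matching lower bounds.

We write $|\cdot|$ for the Euclidean norm and $\|x\|_q=(\mathbb E|x|^q)^{1/q}$. The combination operator is $(Px)_k=\sum_\ell a_{\ell k}x_\ell$. When the agent index is omitted, relations hold agent by agent.

**Assumption 1** (Costs). *We have $0<\lambda_{\min}I\le\nabla^2J_k\le\lambda_{\max}I$. Each $R_k^{\rm org}$ is convex, with subgradients bounded by $\eta$. Subgradients $r_k\in\partial R_k(w^\star)$ are chosen so that the vectors $b_k=\nabla J_k(w^\star)+r_k$ sum to zero, and $|b_k|\le\sigma$.*

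A choice with zero sum exists by the optimality of $w^\star$.

**Assumption 2** (Placement). *The matrix $A$ is doubly stochastic. The triples $(J_k,R_k,r_k)$ form an arbitrary fixed list, which is assigned to the nodes by one uniformly random permutation.*

The point $w^\star$ does not depend on the permutation. Agents drawn independently from a population satisfy this assumption conditionally on their unordered list. Section 5 shows that some condition on placement is necessary.

**Assumption 3** (Gradient Noise). *Let $\mathcal F_i$ contain the placement and the history up to time $i$. The noise $s_{k,i}=\widehat{\nabla J}_k(w_{k,i-1})-\nabla J_k(w_{k,i-1})$ satisfies, for each $q\ge2$ and some constant $\beta_q$,*

$$\mathbb E[s_{k,i}\mid\mathcal F_{i-1}]=0,\qquad \mathbb E[|s_{k,i}|^q\mid\mathcal F_{i-1}]\le\beta_q^q\,(1+|w_{k,i-1}-w^\star|)^q .$$

The noise may be correlated across agents. The initial iterates are deterministic.

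In the proofs we translate coordinates so that $w^\star=0$. By the optimality condition of the proximal map, (1) becomes

$$\phi_{k,i}=(I-\mu H_{k,i})w_{k,i-1}-\mu\xi_{k,i}-\mu g_{k,i},\qquad w_i=P\phi_i. \tag{3}$$

Here $H_{k,i}=\int_0^1\nabla^2J_k(tw_{k,i-1})\,dt$, $\xi_{k,i}=b_k+s_{k,i}$, and $g_{k,i}\in\partial R_k(\phi_{k,i})-r_k$. Monotonicity and boundedness of the subgradients give

$$\langle g_{k,i},\phi_{k,i}\rangle\ge0,\qquad |g_{k,i}|\le2\eta\rho. \tag{4}$$

## 3. AVERAGING PROFILES AND KINKS

We describe the combination operator and the proximal operator by one property each.

**Definition 1.** (Averaging Profile) With $\mathsf e_k$ denoting the $k$-th basis vector, let

$$\gamma(n)=\max_k\Big|\sum_{t=0}^{n-1}\big(A^t\mathsf e_k-\mathbb 1/N\big)\Big|. \tag{5}$$

**Assumption 4** (Network). *For some $\alpha\in(0,1)$ and all $n\ge1$, we have $\gamma(n)\le\Gamma n^\alpha$. If $\alpha<1/2$, the gradients are exact.*

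**Lemma 1** (Profiles).

*(a) Suppose the network is connected, and all diagonal entries and all nonzero entries of $A$ are at least $a>0$. Then $\gamma(n)\le4a^{-1/2}n^{3/4}$. Symmetry is not required.*

*(b) Consider the torus $(\mathbb Z/L\mathbb Z)^d$, $d\le3$, $L\ge4$, with self-weight $1/2$ and neighbor weights $1/(4d)$. Then $\gamma(n)\asymp\min\{n,L^2\}^{1-d/4}$, with absolute constants.*

*Proof.* (a) We use Nash's method [13]. The vector $f=A^t\mathsf e_k-\mathbb 1/N$ has zero sum and $\ell_1$-norm at most $2$. Put $x_t=|f|^2$ and $h=\max_j|f_j|\ge x_t/2$. Double stochasticity gives

$$|f|^2-|Af|^2=\sum_\ell\sum_{j<j'}a_{\ell j}a_{\ell j'}(f_j-f_{j'})^2\ge a^2\sum_{\text{edges }\{\ell,j\}}(f_\ell-f_j)^2 .$$

Suppose $f\ne0$. After a change of sign, some node has $f_j=h$. Follow a simple path from it until $f\le h/2$ for the first time. This takes at most $4/h$ edges, so the last sum is at least $h^3/16$ by Cauchy–Schwarz.

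Hence $x_{t+1}\le x_t-a^2x_t^3/128$, which implies $x_{t+1}^{-2}\ge x_t^{-2}+a^2/64$. Since $x_0\le1$, we obtain $\sqrt{x_t}\le(8/a)^{1/2}(t+1)^{-1/4}$. Summing over $t<n$ proves (a).

(b) The eigenvalues $\lambda_j$ of $A$ are indexed by the integer points $j\in(-L/2,L/2]^d$. They lie in $[0,1]$ and satisfy $1-\lambda_j\asymp|j|^2/L^2$. By Parseval's identity,

$$\gamma(n)^2\asymp L^{-d}\sum_{j\ne0}\min\{n,L^2/|j|^2\}^2.$$

Splitting the sum at $|j|=L/\sqrt n$ gives the result. □

**Definition 2.** (Kink) Let $\Phi:\mathbb R^M\to\mathbb R^m$, $m\le M$, have a bounded Lipschitz Jacobian. Suppose $\Phi(w^\star)=0$ and the Jacobian $D$ at $w^\star$ has norm at most one. We call $\Phi$ a *kink* if there are $\epsilon>0$ and margins $c_k\in[0,2\eta]$, attached to the listed costs and with average $\bar c>0$, such that

$$\langle D(r-r_k),\Phi(w)\rangle\ge\rho c_k|\Phi(w)|\quad\text{whenever }|w-w^\star|\le\epsilon,\ r\in\partial R_k(w). \tag{6}$$

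The kink is *flat* if $\Phi(w)=D(w-w^\star)$. We write $\Delta=\rho\bar c$.

Only the average margin must be positive, so it is enough for a fixed fraction of the agents to regularize. In both examples below, $R_k^{\rm org}=\omega_kR$, where the weights $\omega_k\ge0$ have average one. We take

$$r^\star=-\frac1{\rho N}\sum_k\nabla J_k(w^\star)\in\partial R(w^\star),\qquad r_k=\rho\omega_kr^\star.$$

**Example 1** (Sparsity). Let $R$ be the $\ell_1$-norm. Suppose $w_j^\star=0$ and the strict complementarity condition $|r_j^\star|\le1-\chi$ holds with $\chi>0$. Then the $j$-th coordinate is a flat kink, with $c_k=\chi\omega_k$. The same holds for an inactive group of the group-$\ell_1$ norm.

**Example 2** (Partial Smoothness). Let $\nu=0$ and $r^\star\in\mathrm{ri}\,\partial R(w^\star)$. Let $R$ be partly smooth at $w^\star$ relative to a $C^2$ manifold $\mathcal M$ [14]. We use two parts of that definition: the normal space $\mathcal V$ of $\mathcal M$ at $w^\star$ is spanned by $\partial R(w^\star)-r^\star$, and $\partial R$ is continuous along $\mathcal M$. The nuclear norm is an example, with $\mathcal M$ the matrices of the same rank as $w^\star$ [15].

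Let $D$ project onto $\mathcal V$, and set $w^\star=0$. Locally, $\mathcal M$ is the graph of a compactly supported $C^2$ map $\psi:\mathcal V^\perp\to\mathcal V$ whose value and derivative vanish at $0$. Put $\Phi(w)=Dw-\psi(w-Dw)$. Then $w-\Phi(w)\in\mathcal M$ for small $w$, so $\mathrm{dist}(w,\mathcal M)\le|\Phi(w)|$.

For some $c>0$, the set $\partial R(0)-r^\star$ contains the ball of radius $2c$ in $\mathcal V$. By continuity, for all small $w$ with $\Phi(w)\ne0$, some $r'\in\partial R(w-\Phi(w))$ lies within $c$ of $r^\star+2c\,\Phi(w)/|\Phi(w)|$. For $r\in\partial R(w)$, monotonicity gives

$$\langle r-r^\star,\Phi(w)\rangle\ge\langle r'-r^\star,\Phi(w)\rangle\ge c|\Phi(w)|.$$

Thus $\Phi$ is a kink, with $c_k=c\,\omega_k$.

## 4. MAIN RESULTS

Assumptions 1–4 hold throughout this section, and $\mu\le\mu_0\le1$. The constants $C$ and $\mu_0$ may depend on $M$, $\delta$, $\nu$, the moment order, and the constants in the assumptions and in Definition 2. **They do not depend on $N$ or $\mu$, and they depend on $A$ only through $\alpha$ and $\Gamma$.**

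For a random variable $x\ge0$ and numbers $c>0$, $p\ge1$, the inequality $(x-c)_+\le c(x/c)^p$ gives

$$\|(x-c)_+\|_q\le c\,\big(\|x\|_{pq}/c\big)^p. \tag{7}$$

### 4.1. Localization of the Iterates

**Lemma 2** (Accumulated Perturbation). *Let $q\ge2$. After discarding finitely many initial iterations, we have $\|\phi_{k,i}\|_q+\|s_{k,i}\|_q\le C$. Moreover, for both $\zeta_{k,i}=\xi_{k,i}$ and $\zeta_{k,i}=\rho c_k-\Delta$,*

$$\max_k\Big\|\sum_{t=0}^{n-1}(P^t\zeta_{i-t})_k\Big\|_q\le Cn^\alpha,\qquad 1\le n\le i. \tag{8}$$

*Proof.* Random vectors with $\mathbb E[z\mid x]=0$ satisfy [16]

$$\|x+z\|_q^2\le\|x\|_q^2+(q-1)\|z\|_q^2. \tag{9}$$

By (4), $|\phi_{k,i}|\le|\phi_{k,i}+\mu g_{k,i}|$. Therefore $m_i=\max_k\|\phi_{k,i}\|_q$ obeys

$$m_i^2\le\big((1-\mu\lambda_{\min})m_{i-1}+\mu\sigma\big)^2+C\mu^2(1+m_{i-1})^2\le(1-\mu\lambda_{\min}/2)\,m_{i-1}^2+C\mu .$$

Together with Assumption 3, this proves the first claim. The noise terms in (8), read in chronological order, are martingale differences. By (9) they contribute at most $C\sqrt n$, which Assumption 4 allows.

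Each coordinate of the remaining terms has the form $\sum_\ell f_\ell z_\ell$, where $z$ is a random permutation of a bounded list with zero sum. Because the sum is zero, we may take $f$ to be the centered vector in (5), so that $|f|\le\gamma(n)$.

The entries of a random permutation are negatively associated [17]. For $f\ge0$ and real $t$, this gives

$$\mathbb E\,e^{t\sum_\ell f_\ell z_\ell}\le\prod_\ell\mathbb E\,e^{tf_\ell z_\ell}\le e^{Ct^2|f|^2}.$$

Applying this to the positive and negative parts of $f$ yields $\|\sum_\ell f_\ell z_\ell\|_q\le C\gamma(n)$. □

Each proof below uses finitely many moment orders. We place the time origin late enough for Lemma 2 to hold for all of them.

**Lemma 3** (Localization). *Let $\theta=(1-\alpha-\nu)/(2-\alpha)$. For every $q\ge2$,*

$$\limsup_{i\to\infty}\max_k\|\phi_{k,i}-w^\star\|_q\le\begin{cases}C\rho\mu^{\theta},&\nu<1-\alpha,\\ C\mu^{1-\alpha},&\nu\ge1-\alpha.\end{cases} \tag{10}$$

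*The same bound holds for $w_{k,i}$.*

*Proof.* For $T\in[1,1/\mu]$, define $v_0=0$ and $v_i=(1-1/T)Pv_{i-1}-\mu\xi_i$. Then $-v_i/\mu$ is the average of the sums in (8) over $n=\min\{G,i\}$, where $G\ge1$ is geometric with mean $T$. By Jensen's inequality, $\|v_{k,i}\|_q\le C\mu T^\alpha$.

The difference $y=\phi-v$ satisfies

$$y_i+\mu g_i=(I-\mu H_i)Py_{i-1}+(I/T-\mu H_i)Pv_{i-1}. \tag{11}$$

By (4), $|y_i|^2\le|y_i+\mu g_i|^2+4\mu\eta\rho|v_i|$. Using $((1-x)a+b)^2\le(1-x)a^2+b^2/x$ with $x=\mu\lambda_{\min}$, we find

$$|y_i|^2\le(1-\mu\lambda_{\min})|Py_{i-1}|^2+\frac{C}{\mu T^2}|Pv_{i-1}|^2+C\mu\rho|v_i| .$$

Take $L^{q/2}$ norms, maximize over agents, and iterate. Since $\mu T^\alpha\le T^{\alpha-1}$, adding $v$ back gives

$$\limsup_i\max_k\|\phi_{k,i}\|_q^2\le C\big(T^{2\alpha-2}+\rho\mu T^\alpha\big).$$

Choose $T=\mu^{-(1+\nu)/(2-\alpha)}$ in the first case and $T=1/\mu$ in the second. Finally, $w_{k,i}$ is a convex combination of the $\phi_{\ell,i}$. □

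### 4.2. Screening Analysis

The next lemma is the central step. Its recursion has no linear damping, so the kink alone must confine the error.

**Lemma 4** (Screening). *Let $i_1\ge0$. Suppose random vectors $u_{k,i},h_{k,i},e_{k,i}$ satisfy, for $i>i_1$,*

$$u_i=Pu_{i-1}-D\xi_i-h_i+e_i,\qquad\langle h_{k,i},u_{k,i}\rangle\ge\rho c_k|u_{k,i}|,\qquad|h_{k,i}|\le2\eta\rho. \tag{12}$$

*Suppose random scalars $Z_{k,i}\ge0$ satisfy*

$$Z_{i_1}\ge|u_{i_1}|,\qquad Z_i\ge PZ_{i-1}+|e_i|-\Delta/4\quad(i>i_1). \tag{13}$$

*Then, for all $k$, all $i\ge i_1$ and all $q\ge2$,*

$$\big\|(|u_{k,i}|-Z_{k,i})_+\big\|_q\le C\rho^{-\alpha/(1-\alpha)}. \tag{14}$$

*Proof.* **Step 1: a backward random walk.** Fix $k$ and $i>i_1$, and put $n=i-i_1$. Let $X_t$ be a walk, independent of everything else, that starts at $k$ and moves from node $j$ to node $\ell$ with probability $a_{\ell j}$. Let $\mathbb E_t$ average over the walk given $X_0,\dots,X_t$, with all other randomness frozen.

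Write $u(t)=u_{X_t,i-t}$, and likewise for the other arrays. For $t<n$,

$$u(t)=\mathbb E_tu(t+1)-D\xi(t)-h(t)+e(t).$$

Set $T=\lceil\rho^{-1/(1-\alpha)}\rceil$ and $T_j=2^jT$. Divide $[0,n]$ into blocks with endpoints $t_0=0$ and $t_{j+1}=\min\{n,t_j+T_j\}$. For $t_j\le t\le t_{j+1}$, define

$$V(t)=\mathbb E_t\sum_{s=t}^{t_{j+1}-1}D\xi(s),\qquad V'(t)=\mathbb E_t\sum_{s=t}^{t_{j+1}-1}(\rho c_{X_s}-\Delta).$$

Let $W_j$ be the maximum of $|V(t)|+|V'(t)|$ over the block.

**Step 2: drift within a block.** The process $Y=u+V$ satisfies $Y(t)=\mathbb E_tY(t+1)-h(t)+e(t)$. By (12) and $c_k\le2\eta$,

$$\langle h(t),Y(t)\rangle\ge\rho c_{X_t}|Y(t)|-4\eta\rho|V(t)|.$$

Put $K=8\eta/\bar c\ge1$. If $|Y(t)|>K|V(t)|$, pairing the recursion with $Y(t)/|Y(t)|$ gives

$$|Y(t)|\le\mathbb E_t|Y(t+1)|-\rho c_{X_t}+\Delta/2+|e(t)|.$$

Define $y(t)=|Y(t)|+V'(t)-Z(t)$. Use (13) in the case just considered, and $Z\ge0$ in the opposite case. This yields

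$$y(t)\le\max\big\{K(|V(t)|+|V'(t)|),\ \mathbb E_ty(t+1)-\Delta/4\big\}.$$

Let $x_j=|u(t_j)|-Z(t_j)$. At the right end of the block, $y(t_{j+1})=x_{j+1}$. At the left end, $x_j\le y(t_j)+|V(t_j)|+|V'(t_j)|$. Backward induction therefore gives

$$x_j\le\mathbb E_{t_j}\big[W_j+\max\{KW_j,\ x_{j+1}-T_j\Delta/4\}\big]. \tag{15}$$

This also holds for the last, possibly shortened, block, because there $x_{j+1}\le0$ by (13).

**Step 3: linking the blocks.** Subtract $T_j\Delta/8$ from (15) and use $T_{j+1}=2T_j$:

$$(x_j-T_j\Delta/8)_+\le\mathbb E_{t_j}\Big[\big((K+1)W_j-T_j\Delta/8\big)_++(x_{j+1}-T_{j+1}\Delta/8)_+\Big].$$

Iterating over the blocks, we obtain

$$|u_{k,i}|-Z_{k,i}\le T\Delta/8+\mathbb E_0\sum_j\big((K+1)W_j-T_j\Delta/8\big)_+. \tag{16}$$

**Step 4: a maximal inequality.** We claim that, for $r\ge2$ with $r>1/\alpha$,

$$\|W_j\|_r\le CT_j^\alpha, \tag{17}$$

where the norm now includes the walk.

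Consider the dyadic subintervals of the block, aligned with its right end. Each $[t,t_{j+1})$ is a disjoint union of such intervals, with at most one of each length. Let $\zeta$ be either array of Lemma 2. For a dyadic interval $I=[\tau,\tau+2^l)$ and $t\le\tau$, the Markov property gives

$$\mathbb E_t\sum_{s\in I}\zeta(s)=\mathbb E_tS_I,\qquad S_I=\sum_{s=0}^{2^l-1}(P^s\zeta_{i-\tau-s})_{X_\tau}.$$

Since $X_\tau$ is independent of $\zeta$, (8) gives $\|S_I\|_r\le C2^{l\alpha}$. By Doob's inequality, $\max_{t\le\tau}|\mathbb E_tS_I|$ obeys the same bound up to a factor of two.

There are at most $T_j2^{-l}$ intervals of length $2^l$, so maximizing over them costs a factor $(T_j2^{-l})^{1/r}$. Thus

$$\|W_j\|_r\le C\sum_{l:\,2^l\le T_j}(T_j2^{-l})^{1/r}2^{l\alpha}\le CT_j^\alpha .$$

**Step 5: summation.** Choose $p$ with $p(1-\alpha)\ge2$ and $pq>1/\alpha$. By the choice of $T$, we have $T_j^{\alpha-1}/\Delta\le C2^{-j(1-\alpha)}$. By (7) and (17), the $j$-th term of (16) has $L^q$ norm at most

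$$CT_j\Delta\,\big(T_j^{\alpha-1}/\Delta\big)^p\le C2^{-j}T\Delta .$$

The total is at most $CT\Delta\le C\rho^{-\alpha/(1-\alpha)}$. □

### 4.3. Steady-State Error Across Flat Kinks

For any kink, flat or not, we apply Lemma 4 to $u_{k,i}=\Phi(\phi_{k,i})/\mu$. Set $h_{k,i}=Dg_{k,i}$ when $|\phi_{k,i}|\le\epsilon$. Otherwise set $h_{k,i}=\rho c_ku_{k,i}/|u_{k,i}|$, read as zero if $u_{k,i}=0$. By (4) and (6), both inequalities in (12) hold, and

$$|h_{k,i}-Dg_{k,i}|\le C|\phi_{k,i}|. \tag{18}$$

**Theorem 1.** *For every flat kink and every $q\ge2$,*

$$\limsup_{i\to\infty}\max_k\|D(w_{k,i}-w^\star)\|_q\le C\mu^{\kappa},\qquad\kappa=\max\Big\{1-\frac{\alpha\nu}{1-\alpha},\ 1-\alpha\Big\}. \tag{19}$$

*In particular, on all networks of Lemma 1(a) and for $0\le\nu\le1/4$,*

$$\limsup_{i\to\infty}\max_k\mathbb E|D(w_{k,i}-w^\star)|^2\le C\mu^{2-6\nu}.$$

*With exact gradients, these bounds hold for the fixed point $w_{k,\infty}$.*

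*Proof.* For $\nu\ge1-\alpha$, use Lemma 3. Now let $\nu<1-\alpha$, so that $\theta>0$.

By (3), the recursion in (12) holds with $e_i=h_i-Dg_i-DH_iw_{i-1}$. Put $n=\lceil1/\mu\rceil$, and choose $p\ge1$ with $p\theta\ge1$. By (10) and (18), at all sufficiently late times,

$$\|e_{k,i}\|_{pq}\le C\Delta\mu^\theta,\qquad\|u_{k,i}\|_{pq}\le Cn\Delta\mu^\theta. \tag{20}$$

For a late time $i_1$, define

$$Z_{i_1+t}=P^t\big(|u_{i_1}|-t\Delta/8\big)_++\sum_{s=1}^tP^{t-s}\big(|e_{i_1+s}|-\Delta/8\big)_+.$$

This array satisfies (13). By (7) and (20), $\|Z_{k,i_1+n}\|_q\le Cn\Delta\mu^{p\theta}\le C$. Lemma 4 then gives

$$\|D\phi_{k,i_1+n}\|_q\le C\mu\rho^{-\alpha/(1-\alpha)}\le C\mu^\kappa.$$

The combination step preserves this bound, and $i_1$ was an arbitrary late time. □

**Corollary 1** ($\ell_1$-Regularization). *In Example 1, suppose every zero entry of $w^\star$ has margin $\chi$, and every nonzero entry exceeds $\epsilon$ in magnitude. Then, at every agent, the steady-state MSD is at most $C\mu^{2\kappa}$ on the zero entries and at most $C\mu^{2-2\alpha}$ on the nonzero entries.*

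*Proof.* The first bound is Theorem 1. For the second, Lemma 3 lets us assume $\nu<1-\alpha$. Let $\Pi$ project onto the support of $w^\star$. Take $v$ from the proof of Lemma 3 with $T=1/\mu$, and put $z=\Pi(\phi-v)$. Projecting (11) gives

$$|z_i|\le(1-\mu\lambda_{\min})|Pz_{i-1}|+C\mu\big(|Pv_{i-1}|+|(I-\Pi)w_{i-1}|+|\Pi g_i|\big).$$

At late times, the first two terms in the last parentheses have $L^q$ norm at most $C\mu^{1-\alpha}$. The third is bounded and vanishes unless $|\phi_i|>\epsilon$. By (10) and Markov's inequality with a high moment, its $L^q$ norm is at most $C\mu$. Iterating and adding $\Pi v$ back proves the claim. □

### 4.4. Curved Kinks

Averaging points of a curved manifold moves them off it. We control this extra error only on average over agents and time, so the conclusion is weaker in form than Theorem 1. Write

$$\mathrm{Av}[x]=\limsup_{n\to\infty}\frac1{nN}\sum_{i=1}^n\sum_{k=1}^N\mathbb E\,x_{k,i}.$$

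**Theorem 2.** *Let $\nu=0$, so that $\theta=(1-\alpha)/(2-\alpha)$. For every kink, every $q\ge2$ and every $y\ge1$,*

$$\mathrm{Av}\big[\mathbf 1\{|\Phi(w_{k,i})|>\mu y\}\big]\le C\big(y^{-q}+\mu^\theta\big). \tag{21}$$

*In Example 2, the same bound holds with $\mathrm{dist}(w_{k,i},\mathcal M)$ in place of $|\Phi(w_{k,i})|$.*

*Proof.* Let $d_i=\phi_i-w_{i-1}$. By (3) and Lemma 2, $\|d_{k,i}\|_q\le C\mu$. Define the local variance

$$Q_{k,i}=\sum_\ell a_{\ell k}|\phi_{\ell,i-1}-w_{k,i-1}|^2.$$

Taylor expansion gives

$$|\Phi(w_{i-1})-P\Phi(\phi_{i-1})|\le CQ_i,\qquad|\Phi(\phi_i)-\Phi(w_{i-1})-Dd_i|\le C(|\phi_i|+|w_{i-1}|)|d_i|.$$

Together with (3) and (18), this shows that (12) holds with

$$|e_i|\le C(|\phi_i|+|w_{i-1}|)(1+|d_i|/\mu)+CQ_i/\mu .$$

By double stochasticity, $\sum_kQ_{k,i}=\sum_k(|\phi_{k,i-1}|^2-|w_{k,i-1}|^2)$. Hence

$$\sum_kQ_{k,i}\le\sum_k\big(|\phi_{k,i-1}|^2-|\phi_{k,i}|^2\big)+\sum_k\big(|\phi_{k,i}|+|w_{k,i-1}|\big)|d_{k,i}|.$$

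The first sum on the right telescopes in time. Cauchy–Schwarz and (10) therefore give $\mathrm{Av}[|e|]\le C\mu^\theta$.

We now use the filling argument familiar from the maximal ergodic theorem. Set $Z_0=|u_0|$ and $Z_i=(PZ_{i-1}+|e_i|-\Delta/4)_+$. Then (13) holds, and

$$Z_i\le PZ_{i-1}+|e_i|-(\Delta/4)\mathbf 1\{Z_i>0\}.$$

Since $P$ preserves sums, summing over agents and time gives

$$\mathrm{Av}[\mathbf 1\{Z>0\}]\le(4/\Delta)\,\mathrm{Av}[|e|]\le C\mu^\theta.$$

By Lemma 4, $\mathbb P(|u_{k,i}|>y/2,\ Z_{k,i}=0)\le Cy^{-q}$. Since $|\Phi(w_{k,i-1})|\le\mu|u_{k,i}|+C|d_{k,i}|$, Markov's inequality for $d_{k,i}$ yields (21).

In Example 2, the distance to $\mathcal M$ is at most $|\Phi|$ near $w^\star$. By (10), the steady-state probability of lying outside that neighborhood is at most $C\mu^\theta$. □

For the nuclear norm, Theorem 2 says that the singular values beyond the rank of $w^\star$ are of order $\mu$ at all but a small fraction of agents and times, whatever the network size.

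## 5. MATCHING LOWER BOUNDS

Let $M=1$, let $N$ be even, and use exact gradients with

$$J_k(w)=\tfrac12w^2+b_kw,\qquad R_k(w)=\rho|w|, \tag{22}$$

where half of the $b_k$ equal $1$ and half equal $-1$. Then $w^\star=w^o=0$, and Example 1 applies with $\chi=1$.

**Theorem 3.** *For (22) with random placement on any doubly-stochastic network, and for $\mu<1$,*

$$\max_k\|w_{k,\infty}-w^\star\|_2\ge\frac\mu3\max_{1\le n\le1/\mu}\big(\gamma(n)-\rho n-1\big). \tag{23}$$

*If $\frac12w^2$ is replaced by $\frac12(w-2-\rho)^2$, then $w^\star=2$ and (23) holds without the term $\rho n$.*

*Proof.* By (3), the fixed point satisfies $w=Pw-\mu P(w+b+g)$, with $|g|\le\rho$. Iterating gives

$$w-P^{n-1}w=-\mu\sum_{t=1}^{n-1}P^t(w+b+g).$$

For any $f$ with zero sum, $\mathbb E(\sum_\ell f_\ell b_\ell)^2=\frac N{N-1}|f|^2$. Hence $\|\sum_{t=1}^{n-1}(P^tb)_k\|_2\ge\gamma(n)-1$ for some $k$. Writing $m$ for the left side of (23), we obtain

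$$(2+\mu n)\,m\ge\mu\big(\gamma(n)-1-\rho n\big),$$

which proves the first claim.

For the shifted costs, consider the solution of $x=(1-\mu)Px-\mu b$. It satisfies $|x_k|\le1$, so $\phi=2+x$ is positive at every node. It therefore solves the proximal fixed-point equation with $g=0$, and the same argument applies. □

Now take a torus with even side $L\ge\mu^{-1/2}$. Lemma 1(b) gives $\gamma(n)\ge cn^\alpha$ for $n\le1/\mu$, where $\alpha=1-d/4$. Choose

$$n=\big\lfloor\min\{1/\mu,\ (c/2\rho)^{1/(1-\alpha)}\}\big\rfloor .$$

For small $\mu$, the right side of (23) is then at least $c'\mu^\kappa$ with $c'>0$. When $\nu=0$, this requires $\delta$ to be below a fixed constant. For the shifted costs, $n=\lfloor1/\mu\rfloor$ gives $c'\mu^{1-\alpha}$.

Both exponents of Corollary 1 are therefore exact, which establishes the table in Section 1. Rings attain the worst case among the networks of Lemma 1(a). Over that class, the zero entries have a uniform $O(\mu)$ MSD precisely when $\nu\le1/6$. The range $\nu\ge1/2$ used in [1] keeps $w^\star$ close to $w^o$, but on long rings it leaves the error at the unregularized order $\sqrt\mu$.

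Finally, the placement condition cannot be dropped. In (22) with $\rho<1$, put all agents with $b_k=-1$ on one arc of a ring. Their common proximal gradient map contracts toward $1-\rho$ with factor $1-\mu$, and $|\phi_{k,\infty}|\le1$ everywhere. The agent in the middle of the arc thus satisfies

$$|w_{k,\infty}-(1-\rho)|\le2(1-\mu)^{N/4-2}.$$

Its error tends to $1-\rho$ as $N\to\infty$, however small the step-size is.
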